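# Tokenisation is not in APX, Even over One Letter

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that tokenisation under the compression objective has no polynomial-time constant-factor approximation, even when the alphabet has a single letter. This holds for bottom-up tokenisers unless P = NP, and for direct tokenisers unless NP = ZPP. Both problems were previously known only to be APX-hard. For bottom-up tokenisers on unary datasets of length $N$, we also exclude every ratio $o(\log N/\log\log N)$ unless NP ⊆ SUBEXP, which is tight for budgets of at least $\log_2^2N$. Finally, under the unigram log-likelihood objective, we raise the hardness of binary bottom-up tokenisation from $o(\log N)$ to an optimal $\Omega(N)$.

## 1 Introduction

A tokeniser fixes the units in which a language model reads text. Selecting one is an optimisation problem, and a hard one. This raises the question:

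> *how simple must the text be before a good tokeniser becomes easy to find?*

The first hardness results used unbounded alphabets (Whittington et al., 2025; Kozma and Voderholzer, 2024). Kastreva et al. (2026a) then showed APX-hardness over two letters. Most recently, Kastreva et al. (2026b) proved that binary tokenisation is not in APX, for direct and bottom-up tokenisers, under both compression and log-likelihood. For compression, Ion et al. (2026) and Bastan et al. (2026) obtained the direct case concurrently, and Baliga et al. (2026) the bottom-up case.

These proofs all encode information in patterns of letters, and so need at least two. A unary string has only a length. Here the strongest known results are APX-hardness, due to Kastreva et al. (2026b) for direct tokenisers and to Ion et al. (2026) for bottom-up ones. Three questions remain:

> *(i) is unary direct tokenisation in APX? (ii) is unary bottom-up tokenisation in APX? (iii) can the bottom-up log-likelihood be approximated within a factor anywhere near the known logarithmic lower bound?*

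We answer all three negatively (Table 1). The first two answers extend the non-membership theorem of Kastreva et al. (2026b), for compression, to every alphabet. The first also applies to the problem of choosing coin denominations (Shallit, 2003) for a given list of polynomially bounded amounts.

| Problem | Known before | This paper | Our assumption |
|---|---|---|---|
| unary direct, compression | some constant | every constant | NP ≠ ZPP |
| unary bottom-up, compression | some constant | every constant | P ≠ NP |
| | | $o(\log N/\log\log N)$ | NP ⊄ SUBEXP |
| binary bottom-up, log-likelihood | $o(\log N)$ | $cN$ for some $c>0$ | P ≠ NP |

*Table 1: Approximation ratios ruled out in polynomial time. The earlier results assume P ≠ NP.*

## 2 Tokenisation

A **dataset** $\mathcal D$ is a multiset of non-empty strings over an alphabet $\Sigma$, written out explicitly, with total length $N$. A tokeniser splits each string into **tokens**. Its vocabulary consists of $\Sigma$ and at most $K$ further tokens, where the **budget** $K$ is part of the input. A $\rho$-approximation always returns a tokeniser whose objective is at most $\rho$ times the optimum $\mathfrak G^\star$.

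We identify a unary string or token with its length. We write $[m]=\{1,\dots,m\}$ and $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{m^\delta})$. Other symbols are local to a section and its appendix.

### 2.1 Tokenisation Objectives

If token $s$ occurs $f_s$ times in the tokenised dataset and $F=\sum_sf_s$, the **compression** and **unigram negative log-likelihood** objectives are
$$\mathfrak G_{\rm comp}=F,\qquad \mathfrak G_{\rm ll}=\sum_{s:f_s>0}f_s\log(F/f_s).$$
On unary data, character-level tokenisation has $\mathfrak G_{\rm ll}=0$, so only compression is of interest there.

### 2.2 Classes of Tokenisers

A **direct tokeniser** is given by its vocabulary and segments the strings optimally. A **bottom-up tokeniser** is given by a sequence of at most $K$ **merges**. Starting from single characters, each merge $(s,s')$ in turn scans every string from left to right and fuses all non-overlapping adjacent occurrences of $s,s'$.

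## 3 Unary Direct Tokenisation is not in APX

We reduce from Label Cover. We first build linear forms from a variant of the three-variable test of Håstad (2001), and then evaluate them at random integers to obtain string lengths.

### 3.1 Label Cover

An instance consists of a bipartite graph $(V,E)$, a label set $[R]$, and a map $\pi_{e,w}:[R]\to[R]$ for each edge $e$ and endpoint $w$. A labelling $\sigma:V\to[R]$ satisfies $e=uv$ if $\pi_{e,u}(\sigma(u))=\pi_{e,v}(\sigma(v))$. The **value** of the instance is the largest fraction of edges satisfied by one labelling.

**Fact 1** (Arora et al., 1998; Feige, 1998; Raz, 1998). *For $0<\delta<1/2$, a 3SAT formula of size $m$ can be mapped in time $m^{O(\log(1/\delta))}$ to a biregular instance whose degrees and $R$ are at most $\delta^{-O(1)}$. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

### 3.2 Reducing from Label Cover

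Fix an integer ratio $\rho\ge2$, and set
$$\gamma=8\rho,\quad h=1300\gamma,\quad q=(2h)^{36},\quad \beta=(50q)^{-2},\quad \delta=\frac{\beta^2}{5q^2}.$$
Take an instance from Fact 1. Replace each vertex of degree $d$ by $qd$ clones, and each edge by a complete bipartite graph. By averaging over the clones, the value is unchanged. The graph is now $D$-regular with $q\mid D$, and it has $k=|E|\ge qD$ edges. Let $E(w)$ be the set of edges at $w$, and let $\bar t\in\{0,\dots,q-1\}$ represent $t\in\mathbb Z_q$.

We need a standard expander (cf. Sipser and Spielman, 1996), whose existence we verify in App. A.2.

**Lemma 1** (Check sets). *There is a list $\mathcal Y$ of $8D/q$ subsets of $[D]$, of average size $q$, such that every $S\subseteq[D]$ with $|S|\le\beta D$ meets at least $4|S|$ of them in exactly one element.*

Identify each $E(w)$ with $[D]$. A **random check set** $Y\subseteq E(w)$ is a uniform singleton with probability $1/2$, and a uniform member of $\mathcal Y$ otherwise. Thus $\mathbb E|Y|\le q$.

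**Reduction 1.** Let $X$ consist of the symbols $P_w(f)$ and $Q_w(f)$, for $w\in V$ and $f\in\mathbb Z_q^{E(w)\times[R]}$, and $H_e(g)$, for $e\in E$ and $g\in\mathbb Z_q^R$. Put $n=|X|$. We define weighted linear forms in $(x,z)\in\mathbb R^X\times\mathbb R^E$.

*Test forms.* Choose $w\in V$, $e\in E(w)$, $f$, $g$ and $c\in\mathbb Z_q$ uniformly. Define two matrices in $\mathbb Z_q^{E(w)\times[R]}$:

- The matrix $\iota$ has $\iota_{e,a}=g_{\pi_{e,w}(a)}-c$, and is zero outside row $e$.
- The noise matrix $\mu$ has independent columns. Each is zero with probability $1-1/q$. Otherwise it is $t\mathbf 1_Y$, for a uniform $t\in\mathbb Z_q$ and a random check set $Y$.

The resulting form is
$$T(x,z)=x[P_w(f)]+x[H_e(g)]+x[Q_w(f+\iota+\mu)]+\bar c\,z_e,$$
and its weight is its probability.

*Entry forms.* For each $\theta\in X$, the form $x[\theta]$ has weight $1/(qDn)$.

*Dataset.* Let $\mathcal F$ be the set of forms, and $\Delta$ a common denominator of their weights. Set
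$$K=n+7k,\qquad B=\lceil\gamma qDn/k\rceil,\qquad J=qD.$$
Let $L$ be the least power of two with $L\ge(K+3)^{8B|\mathcal F|/k}$, and let $\Omega=JL$. Draw $(x^\circ,z^\circ)$ uniformly from $[L]^{n+k}$. For each form $T$, the dataset contains $\Delta\cdot\mathrm{weight}(T)$ strings of length $T(x^\circ,z^\circ)+J\Omega$. The budget is $K$.

**Theorem 1.** *Unless NP = ZPP, unary direct tokenisation under the compression objective is not in APX. In fact, for some constant $c>0$, it has no polynomial-time $(\log\log N)^c$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(m^{O(\log m)})$.*

*Proof sketch.* The full proof is in App. A. A satisfying labelling gives a vocabulary that uses at most $8\Delta$ tokens in total. Conversely, since $(x^\circ,z^\circ)$ is random, any good vocabulary must spend almost $n$ tokens on reproducing $x^\circ$, which leaves only $O(k)$. A pigeonhole argument over these remaining tokens gives a real vector $(x,z)$ at which most test forms are close to integers, although many $z_e$ are not integers. Fourier analysis turns this vector into a labelling. ∎

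## 4 Unary Bottom-up Tokenisation is not in APX

Merges act on a unary string through the binary expansion of its length, which Baliga et al. (2026) used to prove NP-completeness. We store a long sequence of letters in this expansion. The three-letter words, blow-up, separators and centres below are adapted from the binary reduction of Kastreva et al. (2026b). Repeating a gadget to amplify its gap also appears in Baliga et al. (2026), who credit it to Nowicki. The new step is to show that a token's length alone identifies the letters it covers.

### 4.1 Gap Vertex Cover on Cubic Graphs

Let $\tau(G)$ be the vertex cover number of $G$.

**Fact 2** (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006). *For some $\varepsilon_0>0$, given a simple cubic graph $G=(V,E)$ with $n$ vertices and an integer $\kappa\le n$, it is NP-hard to distinguish $\tau(G)\le\kappa$ from $\tau(G)\ge\kappa+\varepsilon_0n$.*

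Fix $\lambda=\lceil202/\varepsilon_0\rceil$. By taking disjoint copies, we may assume that $n$ exceeds any given constant.

### 4.2 Reducing from Vertex Cover

**Reduction 2.** Let $1\le D\le n$ be a number of **blocks**.

*Words.* Greedily find a proper colouring $\mathrm{col}:V\to\{0,1,2,3\}$. Each vertex $v$ gets letters $p_v$ and $q_v$, of **levels** $3\,\mathrm{col}(v)+2$ and $3\,\mathrm{col}(v)+1$. Each edge $e=uv$, with $\mathrm{col}(u)>\mathrm{col}(v)$, gets a letter $m_e$ of level $3\,\mathrm{col}(u)$ and three base words
$$p_uq_um_e,\qquad q_um_ep_v,\qquad m_ep_vq_v.$$
Levels lie in $[11]$ and strictly decrease along each word. Replace every letter by $\lambda$ clones of the same level, and every base word by its $\lambda^3$ cloned versions. This gives $M=\frac92\lambda^3n$ **words**.

*Separators.* Each letter lies in at most $9\lambda^2$ words. We can therefore greedily give each word $w$ one of $27\lambda^2$ new letters $\chi_w$, of level $0$, so that words sharing a letter get different ones. There are now at most $\frac72\lambda n+27\lambda^2\le4\lambda n$ letters.

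*Budget.* Set $K=(3D-1)M+D\lambda^2(\kappa+|E|)+201D\lambda n$.

*Lengths.* Let $b$ and $g$ be the least integers with $2^b>4\lambda n$ and $2^g\ge2K+3$, and put $W=2b+2g=O(\log n)$. Give the letters distinct identifiers $\mathrm{id}(a)\in[2^b-1]$, and let
$$\mathrm{code}(a)=2^{b+2g}\,\mathrm{id}(a)+2^{b+g+1}+\mathrm{id}(a)<2^W.$$
We call these three terms the **high field**, the **marker** and the **low field**. For each word $w$, the dataset contains one string, of length
$$\ell_w=\sum_{t=0}^{D-1}\ \sum_{a\in w\chi_w}2^{W(12t+\mathrm{level}(a))}\,\mathrm{code}(a).$$

**Window** $i$ consists of bits $Wi,\dots,W(i+1)-1$, and block $t$ of windows $12t,\dots,12t+11$. Read from the most significant end, the occupied windows of $\ell_w$ spell $(w\chi_w)^D$.

**Theorem 2.** *Unless P = NP, unary bottom-up tokenisation under the compression objective is not in APX. Unless NP ⊆ SUBEXP, it has no polynomial-time $o(\log N/\log\log N)$-approximation, even when $K\ge\log_2^2N$. Conversely, ratio $O(\log N/\log\log N)$ is achievable for these budgets, and ratio $1+\log_2N$ for all budgets.*

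*Proof sketch.* The full proof is in App. B. On YES instances, each string collapses to one token. On NO instances, the budget falls short by $\Omega(Dn)$ merges, so the average string keeps $\Omega(D)$ tokens. The dataset has length $n^{O(D)}$. ∎

## 5 Bottom-up Log-Likelihood is Hard to Approximate Within a Linear Factor

Here we keep the binary reduction of Kastreva et al. (2026b) and sharpen its analysis.

**Theorem 3.** *There is a constant $c>0$ such that, unless P = NP, binary bottom-up tokenisation under $\mathfrak G_{\rm ll}$ has no polynomial-time $cN$-approximation, even on instances with a positive optimum. On such instances, character-level tokenisation is an $N$-approximation.*

*Proof sketch.* The full proof is in App. C. On NO instances, the token sequence splits into $\Omega(N/\log N)$ distinct, prefix-free phrases. Under any unigram distribution, these cost $\Omega(\log N)$ each on average. ∎

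## 6 Conclusion

Restricting the alphabet, even to one letter, does not bring compression-based tokenisation into APX. For the two bottom-up problems studied here, elementary tokenisers already achieve the best possible ratio, or come within a factor $O(\log\log N)$ of it.

## Limitations

The reduction for Theorem 1 is randomised, and we do not know whether P ≠ NP suffices there. We also do not determine the best ratio for unary direct tokenisation. Our hard datasets are polynomially large for each fixed ratio, but the exponents are enormous, and the datasets do not resemble natural text.

## A Proof that Unary Direct Tokenisation is not in APX

The theorem follows from the gap below, whose two implications we prove in A.3 and A.4.

**Proposition 1.** *Reduction 1 has the following properties.*

1. ***Forward implication.*** *If the value is $1$, then $\mathfrak G^\star_{\rm comp}\le8\Delta$ for every $(x^\circ,z^\circ)$.*
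2. ***Backward implication.*** *If the value is at most $\delta$, then $\mathfrak G^\star_{\rm comp}>\gamma\Delta$ with probability at least $2/3$.*

### A.1 Proof of Theorem 1

**Step ①. Size.** We have $q,D,R,1/\delta\le\rho^{O(1)}$ and $k\le m^{O(\log\rho)}$. The quantities $n/k$, $|\mathcal F|/k$ and $B$ are at most $\exp(\rho^{O(1)})$, and we can take $\Delta\le k^2\exp(\rho^{O(1)})$. Exhaustive search finds $\mathcal Y$ in time $\exp(\rho^{O(1)})$. Hence $N$ and the running time are at most $m^{\exp(\rho^a)}$, for an absolute constant $a$.

**Step ②. No constant approximation.** Run a $\rho$-approximation on the dataset, evaluate its vocabulary by dynamic programming, and accept if it uses at most $8\rho\Delta=\gamma\Delta$ tokens. A satisfiable formula is always accepted. An unsatisfiable one is rejected with probability at least $2/3$.

A rejection thus certifies unsatisfiability. Repetition and self-reduction also find a satisfying assignment, with high probability, whenever one exists. This gives a zero-error algorithm, so NP = ZPP.

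**Step ③. Growing ratios.** Take $\rho=\lfloor(\ln\ln m)^{1/a}\rfloor$. Then $N\le m^{\ln m}$, so $(\log\log N)^{1/(2a)}\le\rho$ for large $m$. The argument of Step ② now runs in expected time $m^{O(\log m)}$. ∎

### A.2 Proof of Lemma 1

Take the fibres of eight independent uniform maps $[D]\to[D/q]$. Their average size is $q$.

Fix $S$ with $1\le s=|S|\le\beta D$, and reveal the $8s$ values on $S$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $sq/D$. The probability that some such $S$ has at least $2s$ repeats is therefore at most
$$\sum_{1\le s\le\beta D}\Big(\frac{eD}{s}\Big)^s2^{8s}\Big(\frac{sq}{D}\Big)^{2s}\le\sum_{s\ge1}(256e\,q^2\beta)^s\le\sum_{s\ge1}3^{-s}<1.$$
If there are fewer than $2s$ repeats, then fewer than $4s$ of the $8s$ values share their fibre with another element of $S$. ∎

### A.3 Proof of the Forward Implication

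Let $\sigma$ satisfy every edge, and put $b_e=\pi_{e,w}(\sigma(w))$, which is the same for both endpoints $w$ of $e$. Define integer offsets
$$o[P_w(f)]=\sum_{e'\in E(w)}\overline{f_{e',\sigma(w)}}\,z^\circ_{e'},\qquad o[Q_w(f)]=-o[P_w(f)],\qquad o[H_e(g)]=\overline{g_{b_e}}\,z^\circ_e.$$
All have absolute value less than $\Omega$. We use the following tokens, all of positive length:

- $\Omega+x^\circ[\theta]+o[\theta]$, for $\theta\in X$;
- $\Omega\pm z^\circ_e$ and $\Omega\pm qz^\circ_e$, for $e\in E$;
- $\Omega+\sum_{e\in Y}z^\circ_e$, for each vertex $w$ and each member $Y\subseteq E(w)$ of $\mathcal Y$;
- the padding tokens $\Omega,2\Omega,\dots,J\Omega$.

There are at most $n+4k+2k+k=K$ of them. Each non-padding token has exactly one summand $\Omega$. Hence, if $j<J$ non-padding tokens sum to $T(x^\circ,z^\circ)+j\Omega$, then one padding token completes the string of $T$.

**Entry forms.** Take the token of $\theta$, and cancel its offset with at most $(q-1)D$ tokens $\Omega\pm z^\circ_e$. With padding, this uses at most $qD$ tokens. Entry forms have total weight $1/(qD)$, so they contribute at most $\Delta$.

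**Test forms.** Take the tokens of the three symbols in $T$. Write $a=\sigma(w)$ and $f'=f+\iota+\mu$. Let $t\mathbf 1_Y$ be column $a$ of $\mu$, with $t=0$ and $Y=\emptyset$ if that column received no noise.

It remains to represent $\bar cz^\circ_e$ minus the three offsets. In this expression, $z^\circ_{e'}$ has coefficient
$$\overline{f'_{e',a}}-\overline{f_{e',a}}-\mathbb 1[e'=e]\,(\overline{g_{b_e}}-\bar c)=\bar t\,\mathbb 1[e'\in Y]+q\kappa_{e'}.$$
By the definition of $f'$, the carry $\kappa_{e'}$ is an integer with $|\kappa_{e'}|\le\mathbb 1[e'=e]+\mathbb 1[e'\in Y]$.

It therefore suffices to add $\bar t$ copies of the token for $Y$, and at most $|Y|+1$ tokens $\Omega\pm qz^\circ_{e'}$. This makes at most $q+D+3<J$ tokens before padding, and at most $5+\bar t+|Y|$ after. Column $a$ receives noise with probability $1/q$, so the expected count is at most $5+(q+q)/q=7$.

The total is at most $8\Delta$. ∎

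### A.4 Proof of the Backward Implication

For $I\subseteq\mathcal F$, let $T_I$ be the linear map that evaluates the forms in $I$. Write $\|y\|$ for the distance from a real $y$ to the nearest integer. The first lemma is a counting argument in the spirit of Erdős and Newman (1977).

**Lemma 2** (Random lengths). *With probability at least $2/3$, the following holds for every $I\subseteq\mathcal F$ and every non-negative integer matrix $A$ with rows indexed by $I$, with $K+1$ columns, and with row sums at most $B$. If $T_I(x^\circ,z^\circ)+J\Omega\mathbf 1$ lies in the real column space $\mathrm{col}(A)$, then*
$$U=\{(x,z):T_I(x,z)\in\mathrm{col}(A)\}$$
*has codimension at most $k/4$.*

*Proof.* Fix $(I,A)$ such that $U$ has codimension $r>k/4$. The real points satisfying the hypothesis form a translate of $U$, or the empty set. On such a translate, some $n+k-r$ coordinates determine the others. It therefore contains at most an $L^{-r}$ fraction of $[L]^{n+k}$.

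There are at most $(1+(K+2)^B)^{|\mathcal F|}\le(K+3)^{B|\mathcal F|}$ pairs $(I,A)$, while $L^{k/4}\ge(K+3)^{2B|\mathcal F|}$. A union bound completes the proof. ∎

Call an edge $e$ **active** for $z$ if $qz_e$ is an integer not divisible by $q$.

**Lemma 3** (Nearly integral solution). *Suppose that the event of Lemma 2 holds and $\mathfrak G^\star_{\rm comp}\le\gamma\Delta$. Then some real $(x,z)$ has more than $k/2$ active edges and satisfies $\mathbb E_T\|T(x,z)\|\le1/650$, where $T$ is a random test form.*

*Proof.* Fix an optimal vocabulary and its segmentations.

**Step ①. Most forms are cheap.** Let $I$ be the set of forms whose strings use at most $B$ tokens. At most $\gamma qDn/B\le k$ entry forms lie outside $I$. A random test form uses at most $\gamma$ tokens in expectation, so it lies outside $I$ with probability at most $\gamma/B\le1/q$.

Let $A$ record how often each vocabulary token, including the token $1$, is used for each form in $I$. Add zero columns if the budget is not exhausted. The hypothesis of Lemma 2 holds for $(I,A)$. Consequently, the projection to $(x,z)$ of the linear space
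$$\Psi=\{(x,z,s)\in\mathbb R^X\times\mathbb R^E\times\mathbb R^{K+1}:T_I(x,z)=As\}$$
has codimension at most $k/4$.

**Step ②. Few token coordinates are free.** Let $\Psi_0=\Psi\cap\{z=0\}$. Its projection to $x$ has dimension at least $n-k/4$. On $\Psi$, all but at most $k$ coordinates of $x$ are linear functions of $s$, because their entry forms lie in $I$. The projection of $\Psi_0$ to $s$ thus has dimension at least $n-5k/4$.

Choose a set $S_0$ of at least $n-5k/4$ coordinates of $s$ onto which $\Psi_0$ projects surjectively. At most $K+1-n+5k/4\le9k$ coordinates of $s$ lie outside $S_0$. By subtracting an element of $\Psi_0$, any point of $\Psi$ can be made to vanish on $S_0$ without changing $z$.

**Step ③. Pigeonhole.** We follow Dirichlet's argument for simultaneous approximation. The projection of $\Psi$ to $z$ has dimension at least $3k/4$. So $\Psi$ projects surjectively onto the coordinates $z_e$ of some $E'\subseteq E$ with $|E'|\ge3k/4$.

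For each $j\in\{0,\dots,q-1\}^{E'}$, choose a point of $\Psi$ with $z|_{E'}=j/q$ and $s|_{S_0}=0$. Cut $[0,1)$ into $h$ equal intervals, and classify the points by the intervals containing the fractional parts of their other $s$-coordinates. Some class has at least
$$q^{3k/4}h^{-9k}=2^{9k}q^{k/2}$$
members. At most $2^kq^{k/2}$ vectors differ from a given $j$ in at most $k/2$ places. Two members of this class therefore have vectors $j$ that differ in more than $k/2$ places.

Their difference $(x,z,s)\in\Psi$ has more than $k/2$ active edges, and $\|s_i\|\le1/h$ for every $i$. For $T\in I$, it follows that $\|T(x,z)\|$ is at most $1/h$ times the number of tokens used for $T$. By Step ①,
$$\mathbb E_T\|T(x,z)\|\le\gamma/h+1/q\le1/650.\qquad∎$$

The next lemma adapts the Fourier analysis of Håstad (2001). Guruswami and Raghavendra (2009) gave a related analysis for equations over the integers.

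**Lemma 4** (Decoding). *If $(x,z)$ is as in Lemma 3, then the Label Cover instance has value at least $\beta^2/(4q^2)$.*

*Proof.* Write $\mathbf e(y)=\exp(2\pi\mathrm iy)$ and $\omega=\mathbf e(1/q)$. Regard $P_w$ as the function $f\mapsto\mathbf e(x[P_w(f)])$, and likewise $Q_w$ and $H_e$. Fourier coefficients are $\widehat P_w(\alpha)=\mathbb E_fP_w(f)\,\omega^{-\langle\alpha,f\rangle}$. Since $|1-\mathbf e(y)|\le2\pi\|y\|$, we have $|\mathbb E_T\,\mathbf e(T(x,z))|\ge0.99$.

**Step ①. One frequency per vertex.** For $\alpha\in\mathbb Z_q^{E(w)\times[R]}$ and $e\in E(w)$, define $\alpha^{(e)}\in\mathbb Z_q^R$ and three scalar quantities by
$$\alpha^{(e)}_b=\sum_{a:\pi_{e,w}(a)=b}\alpha_{e,a},\qquad p_a(\alpha)=\Pr_Y\Big[\sum_{e'\in Y}\alpha_{e',a}\ne0\Big],$$
$$\nu(\alpha)=\prod_{a}\Big(1-\frac{p_a(\alpha)}q\Big),\qquad \chi_e(\alpha)=\mathbb E_c\big[\mathbf e(\bar cz_e)\,\omega^{-c\sum_a\alpha_{e,a}}\big].$$
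Averaging over the uniform multiplier $t$ in each column gives $\mathbb E_\mu\,\omega^{\langle\alpha,\mu\rangle}=\nu(\alpha)$. Expanding $Q_w$ in its Fourier series then gives
$$\mathbb E[\mathbf e(T(x,z))\mid w,e]=\sum_\alpha\widehat Q_w(\alpha)\,\widehat P_w(-\alpha)\,\widehat H_e(-\alpha^{(e)})\,\nu(\alpha)\,\chi_e(\alpha).$$

Put $\phi_{w,e}(\alpha)=|\widehat H_e(-\alpha^{(e)})|\,\nu(\alpha)\,|\chi_e(\alpha)|$, a product of three numbers in $[0,1]$. By Cauchy–Schwarz and Parseval, $\sum_\alpha|\widehat Q_w(\alpha)\widehat P_w(-\alpha)|\le1$. So if $\alpha^w$ maximises $\mathbb E_{e\in E(w)}\phi_{w,e}(\alpha)$, then
$$\mathbb E_{w,e}\,\phi_{w,e}(\alpha^w)\ge0.99.$$
In particular, $\mathbb E_w\,\nu(\alpha^w)\ge0.99$. Moreover, at most a $0.04$ fraction of the incidences $(w,e)$ have $\phi_{w,e}(\alpha^w)\le3/4$.

**Step ②. Light and heavy labels.** Let $S_{w,a}=\{e\in E(w):\alpha^w_{e,a}\neq0\}$. Call label $a$ **light** at $w$ if $|S_{w,a}|\le\beta D$, and **heavy** otherwise.

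A check set that meets $S_{w,a}$ exactly once has a non-zero sum. The singletons therefore give $p_a(\alpha^w)\ge|S_{w,a}|/(2D)$ for every label. For light labels, Lemma 1 gives $p_a(\alpha^w)\ge q|S_{w,a}|/(4D)$.

Put $\Lambda_w=\sum_ap_a(\alpha^w)/q$, so that $\nu(\alpha^w)\le\exp(-\Lambda_w)$. The fraction of edges at $w$ that lie in $S_{w,a}$ for some light $a$ is at most
$$\min(1,4\Lambda_w)\le8(1-\exp(-\Lambda_w))\le8(1-\nu(\alpha^w)).$$
On average over $w$, this is at most $0.08$.

Each heavy label contributes more than $\beta/(2q)$ to $\Lambda_w$. If $\nu(\alpha^w)>3/4$, then $\Lambda_w<1/2$, so $w$ has at most $q/\beta$ heavy labels.

**Step ③. A labelling.** Call an incidence $(w,e)$ **good** if $\phi_{w,e}(\alpha^w)>3/4$ and $e$ lies in no $S_{w,a}$ with $a$ light. At most a $0.12$ fraction of incidences are not good. More than $(0.5-0.24)k>k/4$ edges are thus active and have two good incidences. Let $e=uv$ be such an edge.

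By Parseval, $H_e$ has at most one Fourier coefficient of modulus above $3/4$. Hence $(\alpha^u)^{(e)}=(\alpha^v)^{(e)}$, and we call this vector $\zeta$. Since $qz_e$ is an integer and $\chi_e(\alpha^u)\neq0$, we have
$$\sum_b\zeta_b=\sum_a\alpha^u_{e,a}\equiv qz_e\not\equiv0\pmod q.$$

Choose $b$ with $\zeta_b\ne0$. At each endpoint $w$ of $e$, some label $a$ has $\pi_{e,w}(a)=b$ and $e\in S_{w,a}$. This label is heavy, because the incidence is good.

Now give each vertex a uniformly random heavy label, if it has one. Every edge considered above is satisfied with probability at least $(\beta/q)^2$, which proves the lemma. ∎

Since $\delta<\beta^2/(4q^2)$, Lemmas 2–4 prove the backward implication. ∎

## B Proof that Unary Bottom-up Tokenisation is not in APX

Let $\varepsilon_1=2/(9\lambda^2)$.

**Proposition 2.** *For large $n$, Reduction 2 has the following properties.*

1. ***Forward implication.*** *If $\tau(G)\le\kappa$, then $\mathfrak G^\star_{\rm comp}=M$.*
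2. ***Backward implication.*** *If $\tau(G)\ge\kappa+\varepsilon_0n$, then $\mathfrak G^\star_{\rm comp}\ge(1+\varepsilon_1D)M$.*

### B.1 Proof of Theorem 2

**Step ①. No constant approximation.** We have $N\le M2^{12DW}=n^{O(D)}$. Given $\rho$, choose a constant $D$ with $1+\varepsilon_1D>\rho$. The reduction then runs in polynomial time, and a $\rho$-approximation separates the two cases of Proposition 2.

**Step ②. Growing ratios.** Fix $0<\delta\le1/3$ and take $D=\lceil n^\delta\rceil$. Then $\log N=\Theta(D\log n)$. It follows that $\log N/\log\log N=\Theta(D)$, and that $K\ge\log_2^2N$ for large $n$. An $o(\log N/\log\log N)$-approximation would thus separate the two cases in time $2^{O(n^\delta\log n)}$. Since $\delta$ is arbitrary, NP ⊆ SUBEXP.

**Step ③. Algorithms.** The **doubling merges** are $(1,1),(2,2),(4,4),\dots$. After $j$ of them, a string $\ell$ consists of $\lfloor\ell/2^j\rfloor$ tokens $2^j$, followed by the binary expansion of the remainder in decreasing order.

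Take $j=\min(K,\lfloor\log_2N\rfloor)$. Any $K$ merges leave at least $\max(1,\ell/2^K)$ tokens on $\ell$. This quantity is at least $\lfloor\ell/2^j\rfloor$, so the ratio is at most $1+j$.

Now suppose $K\ge\log_2^2N$. Apply all $\lfloor\log_2N\rfloor$ doubling merges, and divide the bit positions into fields of $\lfloor\log_2\log_2N\rfloor$ bits. Step ① of B.3 fuses each field with at most $\log_2N$ merges. For large $N$, this fits the budget and leaves $O(\log N/\log\log N)$ tokens per string. ∎

### B.2 Covering the Words

A set of bigrams (ordered pairs of letters) **covers** a word if it contains one of the word's two bigrams. Let $\tau^\star$ be the least size of a set that covers all words. The next lemma rests on the double edge subdivision of Poljak (1974).

**Lemma 5.** $\tau^\star=\lambda^2(\tau(G)+|E|)$.

*Proof.* First consider the base words. Given a covering set, let $C$ contain the vertices $v$ whose bigram $p_vq_v$ is in the set. Each edge $e=uv$ needs at least one of $q_um_e$ and $m_ep_v$, and needs both if $C$ misses $e$. The size of the set is thus at least $|C|+|E|$ plus the number of missed edges, which is at least $\tau(G)+|E|$.

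Conversely, take the bigrams $p_vq_v$ of a minimum vertex cover. For each edge, add $m_ep_v$ if $u$ is in the cover, and $q_um_e$ otherwise. This attains the bound.

Taking all clones of this set gives $\tau^\star\le\lambda^2(\tau(G)+|E|)$. For the reverse inequality, keep one uniformly random clone of each base letter. Each bigram of a covering set survives with probability $\lambda^{-2}$, and the survivors cover a copy of the base words. ∎

### B.3 Proof of the Forward Implication

Apply $12DW$ doubling merges, so that each string is split into its binary expansion. From now on, every token is a sum of consecutive set bits of its string's length. The length of a token therefore identifies its bits.

**Step ①. Fields.** Consider a field of $b$ bit positions, and visit its positions $j$ in decreasing order. At position $j$, apply the merge $(y,2^j)$ for every non-zero $y$ supported on the field's positions above $j$.

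By induction, the field's set bits at positions at least $j$ then form a single token. This takes fewer than $2^b$ merges per field. There are $24D$ fields and $2^b\le8\lambda n$, so at most $192D\lambda n$ merges are used.

**Step ②. Letters.** For each block and each letter, two merges fuse the high field, the marker and the low field. This uses at most $8D\lambda n$ merges. Since $12W\le\lambda n$ for large $n$, we have used at most $201D\lambda n$ merges so far. Every string now has $4D$ tokens, one per occupied window.

**Step ③. Words.** In each block, merge the bigrams of a minimum covering set. This uses $D\tau^\star$ merges and shortens every word in every block. At most $3D$ tokens remain per string.

While some string has two or more tokens, merge its first two. At most $(3D-1)M$ such merges leave one token per string. By Lemma 5, the total is at most $K$ when $\tau(G)\le\kappa$. ∎

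### B.4 Proof of the Backward Implication

Fix any sequence of at most $K$ merges. A **node** is an interval $(x,x']$ of a dataset string that forms a token at some time, with positions counted from the left. Two nodes of one string are nested or disjoint. Let $\mathrm{low}(y)$ be the largest power of two dividing $y$, with $\mathrm{low}(0)=\infty$.

We first show that nodes are nearly aligned to powers of two. Baliga et al. (2026) also describe the structure of unary merges; the following form is the one we need.

**Lemma 6** (Alignment). *Let $(x,x']$ be a node of length $d$ in a string of length $\ell$. Then $\mathrm{low}(x)\ge d/K$. Moreover, if $d$ is not a power of two, then $\ell-x'\le K\,\mathrm{low}(x')$.*

*Proof.* We claim that after $m$ merges there are an integer $j\ge0$ and a token boundary $t$ such that:

- all tokens to the left of $t$ have length $2^j$;
- $\ell-t\le m2^j$;
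- every boundary $y\ge t$ satisfies $\ell-y\le m\,\mathrm{low}(y)$.

Initially, take $j=0$ and $t=\ell$. Now consider the next merge.

If it is $(2^j,2^j)$, the scan pairs up the initial tokens. Take $j'=j+1$ and $t'=2^{j+1}\lfloor t/2^{j+1}\rfloor$. Otherwise, no two tokens to the left of $t$ are fused with each other. Take $j'=j$ and $t'=\max(0,t-2^j)$.

In both cases $t'$ is a boundary, and all tokens to its left have length $2^{j'}$. Also $2^j\mid t'$ and $\ell-t'\le(m+1)2^j$. Every later boundary is an old boundary that is at least $t$. This proves the claim.

A token to the left of $t$ has $d=2^j\le\mathrm{low}(x)$. Any other token has $d\le\ell-x\le K\,\mathrm{low}(x)$ and $\ell-x'\le K\,\mathrm{low}(x')$. ∎

Put $c_i=2^{Wi+b+g}$. The marker of window $i$ has value $2c_i$, and its high field starts at the bit of value $2^gc_i$. Every length $\ell$ in the dataset satisfies
$$\ell\bmod 2^gc_i<3c_i,\qquad\text{and}\qquad \ell\bmod2^gc_i\ge2c_i\ \text{ if window $i$ is occupied}.\tag{1}$$

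The **centre** of an occupied window $i$ is the $c_i$-th character of the string from the right. A **join** is a node formed from two tokens that both contain a centre. A join is **short** if it contains exactly two centres and neither belongs to a separator. A short join thus corresponds to a bigram of a word in one block.

**Lemma 7** (Recognition). *If two distinct joins have the same length, then both are short, and they have the same block and the same bigram.*

*Proof.* **Step ①. One join.** Let $(x,x']$ be a join of length $d$ in a string $\ell$. Let $i>j$ be the highest and lowest windows whose centres it contains, and put $r=\ell-x'$. Then
$$0\le r<c_j,\qquad d>c_i-c_j\ge c_i/2\ge2c_j.$$

Let $Z$ be the least power of two with $Z\ge d/K$. It depends only on $d$. Since $2^g>2K$, we have $Z>2^{Wi+b}\ge4c_j$. By Lemma 6, $Z$ divides $x$, and so
$$d\equiv x'=\ell-r\pmod Z.\tag{2}$$

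By (1), $(\ell-r)\bmod4c_j$ lies strictly between $c_j$ and $3c_j$. Hence $\mathrm{low}(d)=\mathrm{low}(x')\le2c_j<d$, so $d$ is not a power of two. Lemma 6 now gives
$$r\le K\,\mathrm{low}(d),\qquad\mathrm{low}(d)\le2c_j.\tag{3}$$

**Step ②. Comparing two joins.** Take another join of length $d$, with corresponding values $\ell',i',j',r'$. Put $i^*=\max(i,i')$ and $j^*=\min(j,j')$. Applying (2) and (3) to both joins gives
$$\ell+r'\equiv\ell'+r\pmod{2^{Wi^*+b}},\qquad r,r'\le2Kc_{j^*}.$$

By (1) and $2^g\ge2K+3$, neither addition carries into the high field of window $j^*$. So $\ell$ and $\ell'$ have the same bits from that high field up to and including the low field of window $i^*$. This range contains a whole field of each window from $j^*$ to $i^*$. Identifiers are distinct and non-zero, so each of these windows holds the same letter in both strings, or is empty in both.

**Step ③. Identifying the string.** Consider the common sequence of letters in these windows. It has at least two letters. If it contains a separator, then it also contains an adjacent letter of the word, and this pair determines the word. If it has three letters and no separator, then it is the word.

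In either case, both joins lie in the same string. This is impossible for distinct nodes of equal length. They cannot be nested. If they were disjoint, with the first join on the left, the second would have length at most $r<c_j<d$.

The common sequence is therefore a bigram of a word, and both joins contain exactly its two centres. ∎

We can now count merges. Suppose that $F$ tokens remain at the end. Initially, $4DM$ tokens contain a centre. Each join reduces this number by one, and other fusions leave it unchanged. There are thus at least $4DM-F$ joins.

Each string has at most one short join in each block. Indeed, a join is the smallest node containing all of its centres, so a pair of centres determines at most one short join. Short joins on the two bigrams of a word would overlap without being nested.

Let $s_t$ be the number of short joins in block $t$, and let $U_t$ be the set of their bigrams. The set $U_t$ covers at least $s_t$ words. Adding one bigram for each other word gives
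$$|U_t|+M-s_t\ge\tau^\star.$$

Each merge creates tokens of only one length. By Lemma 7,
$$K\ge\Big(4DM-F-\sum_ts_t\Big)+\sum_t|U_t|\ge3DM+D\tau^\star-F.$$
If $\tau(G)\ge\kappa+\varepsilon_0n$, then Lemma 5 and the definition of $K$ give
$$F\ge M+D\lambda n(\varepsilon_0\lambda-201)\ge M+D\lambda n=(1+\varepsilon_1D)M.\qquad∎$$

## C Proof of Theorem 3 (Log-Likelihood)

We use the following properties of the bottom-up reduction in App. B of Kastreva et al. (2026b).

**Fact 3.** *There are a constant $\varepsilon>0$ and a polynomial-time map from 3SAT formulas to pairs $(\tilde w,K)$ with the following properties. The binary string $\tilde w$ consists of $n$ codewords of a common length $q=\Theta(\log n)$, each with one distinguished position, its centre, at a fixed offset. For all sufficiently large $n$:*

- *(a) every substring of $\tilde w$ that contains three centres occurs only once in $\tilde w$;*
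- *(b) if the formula is satisfiable, then at most $K$ merges turn $\tilde w$ into one token;*
- *(c) otherwise, any sequence of at most $K$ merges leaves at least $\varepsilon n$ tokens that contain a centre.*

Part (a) combines their Uniqueness and Recognition lemmas, and part (b) is their forward implication. Part (c) is their Centre bound lemma, together with their bound on the cost of building the codewords. Instances with bounded $n$ can be decided directly, as they show.

As in their proof, take $\mathcal D=\{\tilde w,0\}$, so that $N=\Theta(n\log n)$. At least two token types always occur, so the optimum is positive.

**Step ①. YES instances.** By (b), we have $\mathfrak G^\star_{\rm ll}\le2\log2$.

**Step ②. NO instances.** We use a distinct-parsing argument in the style of Ziv's inequality (Cover and Thomas, 2006). Fix at most $K$ merges. Cut the token sequence of $\tilde w$ from left to right into **phrases**, ending each phrase as soon as its total length reaches $3q$. Discard the incomplete remainder.

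At most four tokens of a phrase contain a centre, and at most three tokens of the remainder do. By (c), the number of phrases is $P\ge(\varepsilon n-3)/4$.

Each phrase contains three centres, so the phrases are distinct by (a). By the stopping rule, none is a proper prefix of another as a token sequence. Let $u_i$ be the product of $f_s/F$ over the tokens $s$ of phrase $i$. This is the probability that an i.i.d. token sequence begins with that phrase. These events are disjoint, so $\sum_iu_i\le1$. By concavity of the logarithm,
$$\mathfrak G_{\rm ll}\ge\sum_{i=1}^P\log(1/u_i)\ge P\log P=\Omega(n\log n)=\Omega(N).$$

**Step ③. The threshold.** For a small enough constant $c>0$, a $cN$-approximation returns on YES instances a value below half of this bound. Evaluating its objective to within an additive constant then decides 3SAT.

Conversely, character-level tokenisation of a binary dataset has $\mathfrak G_{\rm ll}\le N\log2$. Any positive objective is at least $\log2$, since some token that occurs then has $f_s\le F/2$. Character-level tokenisation is therefore an $N$-approximation whenever the optimum is positive. ∎
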